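# The Price of False Negatives in Reconstructing Network Outbreaks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooled test can miss an infection, so reconstructing an outbreak means deciding which negative results to disbelieve. Mishra, Adiga and Vullikanti formulated this as NoisyPoolCascadeMLE and approximated it by trying every possible true outcome of the tests. We determine how far this search can be shortened when transmission probabilities are at most $1/2$ and at most logarithmically many pools are positive.

Suppose there are $m$ negative results, each wrong with probability $q\le 1/3$, and let $R=\ln q/\ln(1-q)$. For fixed $q$, discarding all negative results gives approximation ratio $R$, and every smaller constant is NP-hard. Any ratio $\alpha\ge2$ is achievable in time $2^{O(\tau)}$ times a polynomial, where
$$\tau=\min\{m/\alpha,\ m\ln(1/q)/\alpha^2\}.$$
Under the randomized Exponential Time Hypothesis (ETH) and mild conditions on the growth of the parameters, this exponent is optimal up to a constant factor whenever $\alpha/R$ is bounded below one. Under the same hypothesis, the best polynomial-time ratio for $q=1/m$ is $\Theta(\sqrt m)$, or $\Theta(\log m)$ if the pools are disjoint. The lower bounds hold with a single positive individual on series-parallel networks of maximum degree three.

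## 1 Introduction

Wastewater and air samples report on many people at once, and they sometimes fail to detect a pathogen that is present. This changes the task of reconstructing an outbreak. A reliable negative test removes its whole pool from consideration. An unreliable one charges a penalty, which is paid once however many members of the pool were infected.

Mishra, Adiga and Vullikanti [1] study Maximum Likelihood Estimation (MLE) of a cascade from pooled tests. For reliable tests with $k$ positive pools, they obtain an $O(k^\epsilon)$-approximation in polynomial time. They extend it to noisy tests by running that algorithm on all $2^{m+k}$ possible outcomes, and suggest pruning to speed this up. Whether the exponential search is necessary was left unresolved.

We show that it is necessary, and find how its exponent depends on the desired ratio. Write $\lambda=\ln(1/q)$. The algorithms below assume transmission probabilities at most $1/2$ and $k=O(\log N)$, where $N$ is the number of nodes.

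1. For fixed $q\le1/3$, the polynomial-time approximation threshold is exactly $R$ unless P = NP (Theorems 1 and 4). At $q=0.05$ this is about $58.4$. In the worst case, no efficient algorithm improves on ignoring the negative tests.
2. We achieve ratio $\alpha\ge2$ with exponent $O(\min\{m/\alpha,\lambda m/\alpha^2\})$ (Theorem 5). Below the threshold $R$, we prove a matching lower bound under randomized ETH (Theorem 2).
3. If each node lies in at most $\Delta$ negative pools, the best polynomial-time ratio under randomized ETH has order
$$\theta=\min\Big\{R,\ \lambda\Delta,\ \sqrt{\lambda m/\log m},\ m/\log m\Big\}$$
as $m$ grows (Corollary 6).
4. For $q=1/m$, the exponent in $\sqrt m$ is already optimal if NP has no deterministic quasi-polynomial algorithms (Theorem 3).

With one positive pool and reliable tests, a shortest path gives ratio 2. All of this hardness therefore comes from false negatives.

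## 2 Related work

The cascade cost used here comes from [2], and [1] extends it to pools using the directed Steiner tree algorithm of Charikar et al. [3]. Group Steiner problems have strong lower bounds, due to Halperin and Krauthgamer [4] and, with node weights, Belgi and Nutov [5]. These need many groups and give nothing for $k=1$. Work on noisy group testing, such as [6], mostly asks how many well-designed tests allow recovery. Here the pools are given.

Paying once for each violated pool resembles Minimum Label Path [7] and Minimum Monotone Satisfying Assignment [8]. For general monotone minimization over $m$ elements, Esmer et al. [9] show that ratio $\alpha$ takes time $2^{\Theta(m/\alpha)}$ in an oracle model. Our problem is easier when $\alpha\gg\lambda$, because its path costs are logarithms of probabilities.

Our reductions build on two known ideas. Marx [10] used perfect hashing to force consistency in monotone circuits; see [11, 12] for recent developments. Umans [13] used dispersers to amplify gaps in monotone minimization. Here the outbreak also pays for the length of its route through the formula. The main additional task is to keep that length linear in the gap, or nearly linear for Theorem 3.

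## 3 Preliminaries

**Disease model.** An Independent Cascade process starts at a known seed $r$ of an undirected network $G=(V,E)$ with $N$ nodes. Edge $e$ transmits with probability $p_e\in(0,1/2]$, as assumed in [1]. Put $c_e=-\ln p_e$ and $d_e=-\ln(1-p_e)$. In this regime an optimal subgraph can be taken to be a tree, so a *cascade* is a tree $T$ containing $r$. Its cost in [1] is
$$\mathrm{Cost}(T)=\sum_{e\in E(T)}c_e+\sum_{e\notin E(T),\ e\cap V(T)\ne\emptyset}d_e .$$

**Noisy pool testing.** A pool is a set of nodes. There are $m$ pools reported negative and $k$ reported positive. Following the supplement of [1], the reports are wrong independently, with probability $q\in(0,1/3]$ for a negative report and $q'\in[0,1/2]$ for a positive one. Set
$$\lambda=-\ln q,\qquad \mu=-\ln(1-q),\qquad R=\lambda/\mu,$$
and define $\lambda',\mu'$ likewise from $q'$. Then $\lambda>1$ and $R>2$. The *overlap* is the largest number of negative pools containing one node.

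### 3.1 Problem formulation

A cascade determines the true outcome of every test. Let $h(T)$ count the negative pools that $T$ meets. Let $\pi(T)$ be the sum of $\lambda'-\mu'$ over the positive pools that it misses.

**The NoisyPoolCascadeMLE problem.** Find a cascade minimizing
$$F(T)=\mathrm{Cost}(T)+\pi(T)+(\lambda-\mu)h(T)+\mu m+\mu'k.$$
This is the objective of [1], including its constant terms. We write OPT for the optimum, assumed finite, and $|I|$ for the input size. As usual, we ignore the rounding of logarithms.

**Example.** Join $r$ to a reliably positive node $r'$ by the paths $r,a_1,a_2,a_3,r'$ and $r,b_1,b_2,r'$, with all $p_e=1/2$. Let the negative pools be $\{a_1,a_2,a_3\}$, $\{b_1\}$ and $\{b_2\}$. The paths have values $6\ln2+\lambda+2\mu$ and $5\ln2+2\lambda+\mu$. For $q<1/3$ the longer path wins, since one failed test explains all three of its inner nodes.

## 4 Hardness results

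Call an instance *simple* if:

- $G$ is series-parallel with maximum degree three;
- every $p_e$ equals $1/2$;
- there is one positive pool, it consists of one node, and $q'=0$.

**Theorem 1.** *Fix a rational $q\le1/3$ and a constant $1\le\alpha<R$. Approximating NoisyPoolCascadeMLE within $\alpha$ is NP-hard on simple instances.*

Supplement A.2 proves this by a reduction from Set Cover.

Randomized ETH states that, for some $\kappa\in(0,1)$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{\kappa n})$. From now on $q$, $\alpha\ge1$ and the integer $\Delta\ge1$ may be rational-valued functions of $m$, computable in time polynomial in $m$. Put
$$\tau(m)=\min\{m/\alpha,\ \lambda m/\alpha^2\}.$$

**Theorem 2.** *Assume randomized ETH. For all constants $C\ge1$ and $\eta\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $\tau/\log m\to\infty$ and that, for large $m$,*
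$$\alpha\le(1-\eta)R\qquad\text{and}\qquad\alpha\le\delta\lambda\Delta .$$
*Consider simple instances with overlap at most $\Delta$ and at most $2^\tau$ nodes.*

*(a) No randomized algorithm achieves ratio $\alpha$ on them in time $O(|I|^C)$.*

*(b) If also $\tau(m+1)\le2\tau(m)$ for large $m$, none does so in time $O(2^{\delta\tau}|I|^C)$.*

Unrestricted overlap is the case $\Delta=m$, where the condition $\alpha\le\delta\lambda\Delta$ holds automatically for large $m$.

The proof is in Supplement A.3. The square in $\lambda m/\alpha^2$ arises as follows. Violating every negative test costs $\lambda m$, so a gap of $\alpha$ needs an optimum below about $\lambda m/\alpha$. Our outbreak walks through an $n$-bit assignment $\Theta(\alpha)$ times, once for each hash function, at total cost $O(\alpha n)$. There is thus room for $n$ of order $\lambda m/\alpha^2$.

**Theorem 3.** *Let $q=1/m$ and fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no deterministic polynomial-time algorithm achieves ratio $m^{1/2-\epsilon}$ on simple instances.*

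Supplement A.4 proves this by applying linear hash functions recursively.

## 5 Our Approach

We use a $\rho$-approximation for Directed Steiner Tree with $k+1$ terminals. One can take $\rho=1$ in time $3^k$ times a polynomial, by the directed form of the Dreyfus–Wagner recurrence [14]. For arbitrary $k$ and fixed $\epsilon>0$, one can take $\rho=O(k^\epsilon)$ in polynomial time [3]. Below, $\rho=1$ when $k=O(\log N)$, and $\rho=O(k^\epsilon)$ otherwise.

As in [1], give node $v$ weight $\sum_{e\ni v}d_e$ and edge $e$ weight $c_e-d_e\ge0$. Let $w(P)$ be the total weight of a subgraph $P$. For a cascade, $w(T)-\mathrm{Cost}(T)$ is the sum of $d_e$ over edges with both ends in $T$. Hence
$$\mathrm{Cost}(T)\le w(T)\le2\,\mathrm{Cost}(T).\tag{1}$$
Fix an optimal cascade $T^*$ and put $W=\mathrm{Cost}(T^*)+\pi(T^*)+\mu'k$, so that
$$\mathrm{OPT}=W+(\lambda-\mu)h(T^*)+\mu m.$$

### 5.1 Polynomial-time algorithms

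**Lemma 1.** *Let $\mathcal P$ be a family of connected subgraphs, called pieces, with surcharges $s(P)\ge0$. Suppose $T^*$ is the union of an edge set $E^*$ and pieces $P_1,\dots,P_J$ that cover its nodes. A procedure $\mathrm{Join}(\mathcal P,s)$ finds a cascade $T$ and pieces $\mathcal Q\subseteq\mathcal P$ covering $V(T)$ such that*
$$w(T)+\pi(T)+\sum_{P\in\mathcal Q}s(P)\le\rho\Big[\sum_{j}\big(w(P_j)+s(P_j)\big)+\sum_{e\in E^*}(c_e-d_e)+\pi(T^*)\Big].$$
*It runs in time polynomial in $|\mathcal P|$ and $|I|$.*

*Proof.* Build a digraph with a source, a node for each piece, and a terminal for each positive pool and for $\{r\}$. Its arcs are as follows.

- A piece $P$ can be entered at cost $w(P)+s(P)$ from any piece sharing a node with it, and from the source if $r\in P$.
- It can also be entered from a piece joined to it by an edge $e$, at additional cost $c_e-d_e$.
- A terminal can be entered for free from any piece that meets its set.
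- The terminal of a positive pool can be entered from the source at cost $\lambda'-\mu'$, if this is finite.

The pieces $P_j$ are connected through shared nodes and one link for each edge of $E^*$. Orient a spanning tree of these connections away from a piece containing $r$, and attach the source and the terminals. This Steiner tree costs at most the bracketed expression.

Now compute a $\rho$-approximate Steiner tree. Its pieces and linking edges form a connected subgraph containing $r$. Return a spanning tree $T$ of that subgraph. All weights are nonnegative, and every positive pool missed by $T$ was entered from the source. The inequality follows. ∎

**Theorem 4.** *Ratio $\max\{2\rho,R\}$ is achievable in polynomial time without reading the negative pools. If the overlap is at most $\Delta$, ratio $4\rho\lambda\Delta$ is achievable in polynomial time.*

*Proof.* Run Join with single nodes as pieces and no surcharges. By (1), its output satisfies
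$$F(T)\le2\rho W+(\lambda-\mu)h(T)+\mu m\le2\rho W+\lambda m.\tag{2}$$
Since $\mathrm{OPT}\ge W+\mu m$, the first claim follows.

For the second, surcharge each node $v\ne r$ by $\lambda$ times the number of negative pools containing it. Every edge of $T^*$ costs at least $\ln2$, so the surcharges on $T^*$ total at most $2\lambda\Delta\,\mathrm{Cost}(T^*)$. The surcharges on $T$ pay for every negative pool it meets, except those containing $r$, which $T^*$ meets too. Hence $F(T)\le2\rho(1+\lambda\Delta)\mathrm{OPT}\le4\rho\lambda\Delta\,\mathrm{OPT}$. ∎

### 5.2 Trading time for accuracy

Larger pieces let many nodes share one penalty. Since costs are logarithms of probabilities, there are few cheap pieces. The count below is a form of Kraft's inequality.

**Lemma 2.** *For any $\omega>0$, one can list in time $e^\omega\mathrm{poly}(|I|)$ a family $\mathcal P_\omega$ of connected subgraphs such that every cascade $T$ is the union of at most $1+2\,\mathrm{Cost}(T)/\omega$ of them.*

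*Proof.* Fix a cyclic order of the edges at each node. A *state* is a pair $(v,e)$ with $e=\{v,u\}\in E$. From it, a walk has two moves:

- *skip* $e$ at price $d_e$, and move to $v$ with the next edge after $e$ at $v$;
- *cross* $e$ at price $c_e$, and move to $u$ with the next edge after $e$ at $u$.

The *trace* of a walk consists of the nodes it visits and the edges it crosses. Let $\mathcal P_\omega$ contain $\{r\}$ and the traces of all walks of at most $2|E|$ moves whose price before the last move is at most $\omega$.

We have $\exp(-c_e)+\exp(-d_e)=1$. So the quantities $\exp(-\text{price})$ sum to one over walks with a given start and length, and at most $e^\omega$ of those walks have price at most $\omega$. Depth-first search therefore lists $\mathcal P_\omega$ in the stated time.

Given $T\ne\{r\}$, consider the tour that crosses the edges of $T$ and skips all others. It uses every state at a node of $T$ exactly once. This follows by induction: adding a leaf $u$ replaces one skip by a crossing, a round of the other edges at $u$, and a crossing back.

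The tour thus has at most $2|E|$ moves and price at most $2\,\mathrm{Cost}(T)$. Cut it whenever the price since the last cut exceeds $\omega$. The traces of the resulting segments belong to $\mathcal P_\omega$, have union $T$, and number at most $1+2\,\mathrm{Cost}(T)/\omega$. ∎

> **Algorithm 1: PieceCascade**
>
> **Input:** An instance and a ratio $\alpha\ge3\rho$.
> **Output:** A cascade.
>
> 1. Compute the cascade of (2), ignoring negative pools.
> 2. Set $\beta=(\alpha-2\rho)/4$ and $\omega=\rho\lambda m/\beta^2$.
> 3. Run $\mathrm{Join}(\mathcal P_\omega,s)$ with $s(P)=(\lambda-\mu)h(P)$.
> 4. Return the better of the two cascades.

**Theorem 5.** *Every ratio $\alpha\ge2\rho$ is achievable deterministically in time*
$$2^{O(\min\{m/\alpha,\ \rho\lambda m/\alpha^2\})}\,\mathrm{poly}(|I|).$$

*Proof.* The first exponent comes from standard batching. Split the negative pools into $\lceil m/\lfloor\alpha\rfloor\rceil$ batches of size at most $\alpha$. For each set of batches, run Join without surcharges on the single nodes that lie in no pool of the other batches. Keep the best result.

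One run selects exactly the batches containing a pool met by $T^*$. Its output has $h(T)\le\alpha h(T^*)$, so the first inequality of (2) gives $F(T)\le\alpha\,\mathrm{OPT}$. This proves the theorem for $\alpha<3\rho$, because then $m/\alpha\le3\rho\lambda m/\alpha^2$.

For $\alpha\ge3\rho$, the second exponent comes from PieceCascade. Here $\beta\ge\alpha/12$, so $\omega\le144\rho\lambda m/\alpha^2$. If $\mathrm{OPT}\ge\lambda m/\beta$, then (2) shows that Step 1 has ratio at most $2\rho+\beta\le\alpha$.

Otherwise Lemma 2 writes $T^*$ as a union of $J\le1+2\beta/\rho$ pieces. Each is a subgraph of $T^*$, so
$$w(P_j)+s(P_j)\le2\,\mathrm{Cost}(T^*)+(\lambda-\mu)h(T^*).$$
The output of Step 3 has $h(T)\le\sum_{P\in\mathcal Q}h(P)$. Lemma 1 now gives
$$F(T)\le2\rho J\,\mathrm{OPT}\le(2\rho+4\beta)\mathrm{OPT}=\alpha\,\mathrm{OPT}.\qquad∎$$

**Corollary 6.** *For $k=O(\log N)$ and overlap at most $\Delta$, ratio $O(\theta)$ is achievable in polynomial time, where*
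$$\theta=\min\{R,\ \lambda\Delta,\ \sqrt{\lambda m/\log m},\ m/\log m\}.$$
*Under randomized ETH, no ratio $\alpha(m)=o(\theta)$ is achievable in polynomial time, even on simple instances.*

*Proof.* Theorem 4 gives the first two terms. For either of the last two, the exponent in Theorem 5 is $O(\log m)$. Conversely, $\alpha=o(\theta)$ meets the conditions of Theorem 2(a) with $\eta=1/2$ and any $C$. ∎

For $q=1/m$, we have $\theta=\Theta(\sqrt m)$ with unrestricted overlap and $\theta=\Theta(\log m)$ with disjoint pools.

## 6 Limitations of the bounds

**Many positive pools.** The algorithms work for every $k$, but we match the lower bounds up to constants only for $k=O(\log N)$. For general $k$ and $q=1/m$, Theorem 5 gives ratio $O(k^\epsilon\sqrt m)$ in polynomial time.

**Network size.** The networks in Theorem 2 can be exponentially large in $\tau$, and $\delta$ depends on $C$. Near the polynomial-time threshold they are almost polynomial in $m$. For $q=1/m$ and $\alpha=\sqrt{m/g}$, with $g(m)\to\infty$ slowly, they have at most $m^{g}$ nodes.

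**Worst-case pools.** The results concern the likelihood objective on given pools and reports. They do not rule out accurate recovery from randomly designed tests.

## 7 Conclusion

No pruning makes the enumeration in [1] subexponential while preserving its guarantee, unless randomized ETH fails. With few positive pools and a ratio $\alpha$ below the threshold $R$, the right exponent is $\min\{m/\alpha,\lambda m/\alpha^2\}$, under the conditions of Theorem 2. Overlap matters greatly: at $q=1/m$ it raises the best polynomial-time ratio from $\Theta(\log m)$ to $\Theta(\sqrt m)$. The exact joint dependence on $m$ and $k$ remains open.

## References

1. R. Mishra, A. Adiga, A. Vullikanti. Reconstructing network outbreaks under group surveillance. arXiv:2602.11419, 2026.
2. R. Mishra, J. Heavey, G. Kaur, A. Adiga, A. Vullikanti. Reconstructing an epidemic outbreak using Steiner connectivity. AAAI, 2023.
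3. M. Charikar et al. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 1999.
4. E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
5. A. Belgi, Z. Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.
6. J. Chen, J. Scarlett. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884, 2024.
7. R. Hassin, J. Monnot, D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 2007.
8. I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.*, 2004.
9. B. C. Esmer, A. Kulik, D. Marx, D. Neuen, R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.
10. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.*, 2013.
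11. V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
12. V. Guruswami, X. Ren. Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685, 2026.
13. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.
14. S. Dreyfus, R. Wagner. The Steiner problem in graphs. *Networks*, 1971.
15. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.
16. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
17. M. Cheraghchi. *Applications of derandomization theory in coding.* PhD thesis, EPFL, 2010.

---

# Technical Supplement

## A Additional details for Section 4

### A.1 From formulas to networks

We use monotone formulas with binary AND and OR gates, whose leaves are variables or the constant 1. A set $X$ of variables *satisfies* a formula if setting exactly those variables to 1 makes it true.

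For an integer $a\ge1$, define the *span* $\ell_a$ to be $a$ at a leaf, and
$$\ell_a(\Phi\wedge\Psi)=\ell_a(\Phi)+\ell_a(\Psi),\qquad \ell_a(\Phi\vee\Psi)=2+\max\{\ell_a(\Phi),\ell_a(\Psi)\}.$$
An OR of $j$ terms is implemented by a balanced tree, which adds at most $2\lceil\log_2j\rceil$ to the largest span of a term. False constants, including empty ORs, are simplified away without increasing size or span. If a whole formula simplifies to false, the reduction answers "no".

**Lemma 3.** *Give each variable $x$ of $\Phi$ a set $S_x\subseteq[m]$ of size at most $D$, where $D\ge1$, and write $S(X)=\bigcup_{x\in X}S_x$. Let $a=\lceil D/\Delta\rceil$. In polynomial time one can build a simple instance with $O(a|\Phi|+m)$ nodes, $m$ negative pools and overlap at most $\Delta$, such that*
$$\lambda\nu\ \le\ \mathrm{OPT}\ \le\ 3\ell_a(\Phi)+\lambda\nu+\mu m,$$
*where $\nu=\min\{|S(X)|:X\text{ satisfies }\Phi\}$.*

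*Proof.* Recursively build a network with an entry and an exit.

- A leaf becomes a path of $a$ nodes. For a variable $x$, distribute the pools in $S_x$ among these nodes, at most $\Delta$ to each.
- For AND, join the exit of the first network to the entry of the second.
- For OR, add a new entry adjacent to both entries and a new exit adjacent to both exits.

Let $r$ be the final entry. Attach a new node $r'$ to the final exit, and make $\{r'\}$ the positive pool. Beyond $r'$, append a path of $m$ nodes and put its $j$th node in pool $j$, so that the pools are nonempty and distinct. The graph is series-parallel with maximum degree three.

By induction on the formula, the following hold:

- every simple entry–exit path has at most $\ell_a(\Phi)$ nodes;
- it fully traverses each leaf it enters, and the variables of those leaves satisfy $\Phi$;
- every satisfying set contains the variables of some such path.

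A cascade of finite value contains $r'$, and hence contains such a path. Its value is at least $\lambda h(T)\ge\lambda\nu$.

Conversely, take the path for a set attaining $\nu$ and extend it to $r'$. It meets at most $\nu$ negative pools. It touches at most $3\ell_a(\Phi)+1$ edges, each costing $\ln2$, so its Cost is at most $3\ell_a(\Phi)$. ∎

### A.2 Proof of Theorem 1

Write $\alpha=(1-4\gamma)R$ with $\gamma>0$, and let $g=2\alpha/\gamma^2$. Set Cover is NP-hard to approximate within any constant [15]. In its gap form, given a monotone CNF $\Phi$ and an integer $t$, it is NP-hard to distinguish between these cases:

- some satisfying set has size at most $t$;
- every satisfying set has size greater than $gt$.

Choose a polynomially bounded prime $u$ that exceeds the number of variables and satisfies $u\ge2\alpha t/\gamma$ and $\gamma u^2\ge3\alpha\ell_1(\Phi)$. Identify the variables with distinct elements of $\mathbb Z_u$, and index $m=u^2$ pools by $\mathbb Z_u^2$. Put $j=\lfloor\gamma u/(\alpha t)\rfloor$ and
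$$S_x=\{(y,z):(yx+z\bmod u)<j\}.$$
These sets are pairwise independent events of density $\zeta=j/u$, where $\gamma/(2\alpha t)\le\zeta\le\gamma/(\alpha t)$. Apply Lemma 3 with $\Delta=D=m$.

In the first case,
$$\alpha\,\mathrm{OPT}\le3\alpha\ell_1(\Phi)+\alpha\lambda t\zeta m+\alpha\mu m\le(1-2\gamma)\lambda m.$$
In the second case, Chebyshev's inequality shows that for any satisfying $X$, the fraction of pools outside $S(X)$ is at most $1/(\zeta|X|)\le\gamma$. Hence $\mathrm{OPT}\ge(1-\gamma)\lambda m$. An $\alpha$-approximation distinguishes the cases. ∎

### A.3 Proof of Theorem 2

**Parameters.** Let $B\ge3$ be a large integer depending only on $C$ and $\kappa$. Set
$$\gamma=\eta/4,\qquad A=360B^4/\gamma^3,\qquad\delta=\kappa/(4A).$$
Let $\varphi$ be a 3-CNF on $n$ variables, with $n$ large and divisible by $B^2$. Choose the least $m$ with $\tau(m)\ge An$. Since $\tau(m-1)<An$ and $\tau/\log m\to\infty$, we have $m=2^{o(n)}$. Put
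$$b=\frac nB,\qquad f=\frac bB,\qquad D=\Big\lfloor\frac{\gamma m}{\alpha B}\Big\rfloor,\qquad K=\Big\lceil\frac{2m}{\gamma D}\Big\rceil,\qquad L=4BK.$$
From $m/\alpha\ge An$ we get $D\ge\gamma m/(2\alpha B)$, and therefore
$$\gamma D/2\ge n,\qquad K\le5\alpha B/\gamma^2\le2^{f/4}.\tag{3}$$
The last inequality holds for large $n$ because $\alpha\le m=2^{o(n)}$.

**Hash functions.** Choose independent uniformly random functions $\psi_1,\dots,\psi_L:\{0,1\}^b\to\{0,1\}^f$. We need the following property.

> (H) On every set of at most $K$ strings, some $\psi_\sigma$ is injective.

One function fails on a fixed $K$-set with probability at most $K^22^{-f}\le2^{-f/2}$. So (H) fails with probability at most $2^{bK-fL/2}=2^{-bK}$.

**The formula.** Split the variables of $\varphi$ into $B$ blocks of $b$ bits. Introduce a variable $x_{i,z}$ for each block $i$ and each $z\in\{0,1\}^b$. There are $M=B2^b\le e^n$ of these.

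Fix $\sigma\in[L]$, a vector $y\in(\{0,1\}^f)^B$ and a set $J$ of three blocks. Call $(z_i)_{i\in J}$ *admissible* if it satisfies all clauses contained in those blocks and $\psi_\sigma(z_i)=y_i$ for each $i\in J$. Define
$$\Phi=\bigwedge_{\sigma\in[L]}\ \bigvee_{y}\ \bigwedge_{|J|=3}\ \bigvee_{(z_i)\text{ admissible}}\ \bigwedge_{i\in J}x_{i,z_i}.$$
There are $2^b$ choices of $y$, so $|\Phi|\le2^{4b+o(n)}$. Also
$$\ell_a(\Phi)\le L\Big(2b+\tbinom B3(6b+3a)\Big)\le LB^3(2b+a).\tag{4}$$

If $\varphi$ is satisfiable, the $B$ variables describing a satisfying assignment satisfy $\Phi$.

Conversely, suppose (H) holds and a set $X$ of at most $K$ variables satisfies $\Phi$. Choose $\sigma$ such that $\psi_\sigma$ is injective on the strings occurring in $X$. Take a vector $y$ whose term is true for this $\sigma$. For each block $i$, exactly one $z_i$ has both $x_{i,z_i}\in X$ and $\psi_\sigma(z_i)=y_i$. Every triple $J$ must use these strings. Each clause lies within some triple, so $(z_1,\dots,z_B)$ satisfies $\varphi$.

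**The pools.** Form each $S_x$ from $D$ independent uniform samples of $[m]$. We need a second property.

> (P) Every set $X$ of $K$ variables has $|S(X)|>(1-\gamma)m$.

Take a union bound over $X$ and over subsets of $[m]$ of size at most $(1-\gamma)m$. By (3) and the choice of $K$, property (P) fails with probability at most
$$2^mM^Ke^{-\gamma DK}\le2^me^{-\gamma DK/2}\le(2/e)^m.$$
Now apply Lemma 3.

**The gap.** If $\varphi$ is unsatisfiable, (H) and (P) give $\mathrm{OPT}>(1-\gamma)\lambda m$. Both hold with probability $1-o(1)$.

Suppose $\varphi$ is satisfiable. By (3), $LB^3\le20\alpha B^5/\gamma^2$. Also $2b+a\le3b+D/\Delta$. Thus (4) gives
$$3\alpha\ell_a(\Phi)\le\frac{180B^4\alpha^2n}{\gamma^2}+\frac{60B^4\alpha m}{\gamma\Delta}.$$
The first term is at most $\gamma\lambda m/2$ because $\lambda m/\alpha^2\ge An$. So is the second, because $\alpha\le\lambda\Delta/A$.

Moreover $\nu\le BD$, so $\alpha\lambda\nu\le\gamma\lambda m$. Finally, $\alpha\mu m\le(1-4\gamma)\lambda m$. For every outcome of the random choices, therefore,
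$$\alpha\,\mathrm{OPT}\le(1-2\gamma)\lambda m.$$
An $\alpha$-approximation thus decides $\varphi$ with bounded error.

**Running time.** The network has at most $2^{4b+o(n)}\le2^\tau$ nodes. The instance is built in time $2^{O(n/B)}$, with an absolute constant in the exponent. Choose $B$ so that this time and $|I|^C$ are both $O(2^{\kappa n/4})$. An algorithm as in (a) then contradicts randomized ETH.

In (b), we have $\tau(m)\le2\tau(m-1)<2An$, so $2^{\delta\tau}\le2^{\kappa n/2}$. The total time is $O(2^{3\kappa n/4})$, again a contradiction. ∎

### A.4 Proof of Theorem 3

Let $\varphi$ be a 3-CNF with $n=2^s$ variables and $O(n^3)$ clauses, with $s$ large. Put
$$H=2^{s^2},\qquad t=s^2,\qquad K=H^t=2^{s^4}.$$
We build a formula of quasi-polynomial size whose gap and span are both $K^{1\pm o(1)}$. It checks an assignment along a binary tree, in the manner of a Merkle hash tree.

**Two linear families.** We use Theorem 3.3 of Guruswami, Umans and Vadhan [16] in the following form. Let $u$ be a power of two, and fix an irreducible polynomial $P$ of degree $n$ over $\mathbb F_u$. View $z\in\mathbb F_2^n$ as a polynomial of degree less than $n$. For $\xi\in\mathbb F_u$, put
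$$g_\xi(z)=\big((z^{H^i}\bmod P)(\xi)\big)_{0\le i<j}\in\mathbb F_u^{\,j}.$$
Then every set $Z$ of at most $H^j$ strings satisfies
$$\sum_{\xi}|g_\xi(Z)|\ge(u-nHj)|Z|.\tag{5}$$
The maps are computable deterministically in time polynomial in $n$, $j$, $\log H$ and $\log u$. They are $\mathbb F_2$-linear because $H$ is a power of two, as observed in [17]. We take two such families.

- *Checksums* $\chi_\xi$ use $j=t$ and the least power of two $u\ge2nHt$.
- *Fingerprints* $\psi_\sigma$ use $j=t+1$ and, as field size, the least power of two $u'>nH(t+1)\cdot HK$.

For the fingerprints and any $Z$ with $|Z|\le HK$, the sum in (5) exceeds $u'(|Z|-1)$. So some fingerprint is injective on $Z$. Note that $u=2^{O(s^2)}$, $u'=K2^{O(s^2)}$ and $K\le u^t\le K2^{O(s^3)}$.

**Variables and lists.** Place the $n$ coordinates at the leaves of a complete binary tree. Let $U_v\subseteq\mathbb F_2^n$ consist of the strings supported below node $v$. For each internal $v$, introduce variables $x_{v,\xi,a}$ with $\xi\in\mathbb F_u$ and $a\in\mathbb F_u^t$. Their number $M$ satisfies $K\le M\le K^{1+o(1)}$.

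Given a set $X$ of variables, define
$$\Lambda(v)=\{z\in U_v:\ x_{v,\xi,\chi_\xi(z)}\in X\text{ for all }\xi\}$$
at internal nodes, and $\Lambda(v)=U_v$ at leaves.

Suppose $|X|<uK/2$. By (5), any $K$ strings in one list would require at least $uK/2$ variables, so every list has fewer than $K$ strings. The union of the lists has size at most $2nK\le HK$. Hence some $\psi_\sigma$ is injective on every list.

**The formula.** Fix $\sigma$. For a linear map $Q$, we define a formula $[v,y,Q,a]$. Its intended meaning is that a string in $\Lambda(v)$ has fingerprint $y$ and image $a$ under $Q$. Here $Q$ is always a checksum or a projection onto at most three coordinates.

At a leaf, the formula is the constant truth value of that statement. At a node $v$ with children $v_0,v_1$, abbreviate
$$\langle Q,a_0,a_1\rangle=[v_0,y_0,Q,a_0]\wedge[v_1,y_1,Q,a_1],$$
and set
$$[v,y,Q,a]=\bigvee_{y_0+y_1=y}\Big[\Big(\bigvee_{a_0+a_1=a}\langle Q,a_0,a_1\rangle\Big)\wedge\bigwedge_{\xi}\bigvee_{a_0,a_1}\big(\langle\chi_\xi,a_0,a_1\rangle\wedge x_{v,\xi,a_0+a_1}\big)\Big].$$
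For a clause $c$, let $Q_c$ project onto its variables. Define
$$\Phi=\bigwedge_\sigma\ \bigvee_y\ \bigwedge_c\ \bigvee_{a\text{ satisfying }c}[\mathrm{root},y,Q_c,a].$$

**Completeness.** Let $z$ satisfy $\varphi$, and let $z_v$ be its projection to $U_v$. Take the at most $nu$ variables $x_{v,\xi,\chi_\xi(z_v)}$. By linearity and induction, they satisfy $[v,\psi_\sigma(z_v),Q,Q(z_v)]$ for every $\sigma$, $v$ and $Q$. Hence they satisfy $\Phi$.

**Soundness.** Let $X$ satisfy $\Phi$ with $|X|<uK/2$, and fix $\sigma$ such that $\psi_\sigma$ is injective on every list. We claim that whenever $[v,y,Q,a]$ is true, some $z\in\Lambda(v)$ has $\psi_\sigma(z)=y$ and $Q(z)=a$.

This holds at leaves. At an internal node, fix the pair $y_0,y_1$ of a true term. By induction and injectivity, all true subformulas for child $v_i$ in this term refer to one string $z_i\in\Lambda(v_i)$.

Put $z=z_0+z_1$. Linearity gives $\psi_\sigma(z)=y$ and $Q(z)=a$. The conjunct for $\xi$ shows that $x_{v,\xi,\chi_\xi(z)}\in X$. Thus $z\in\Lambda(v)$, proving the claim.

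At the root, all clauses share one value $y$, and hence one string $z$. This string satisfies $\varphi$.

**Size and span.** A fingerprint has $O(s^6)$ bits and a checksum has $O(s^4)$ bits. Each of the $s$ levels multiplies the size by $2^{O(s^6)}$, so $|\Phi|=2^{O(s^7)}$.

Let $\Sigma_i$ be the largest span $\ell_1$ of a bracket formula at height $i$. Then $\Sigma_0=1$ and
$$\Sigma_i\le2(u+1)\Sigma_{i-1}+O(us^6).$$
So $\Sigma_s=2^{O(s^3)}$, and
$$\ell:=\ell_1(\Phi)\le u'\,2^{O(s^3)}\le K^{1+o(1)}.$$

**The instance.** Give each variable its own $\ell$ pools, so that $m=\ell M\le K^{2+o(1)}$. Apply Lemma 3 with $\Delta=D=\ell$ and $q=1/m$, for which $\mu m\le2$.

If $\varphi$ is satisfiable, then
$$\mathrm{OPT}\le3\ell+\lambda\ell nu+2\le2\lambda\ell nu.$$
Otherwise $\mathrm{OPT}\ge\lambda\ell uK/2$. The gap is at least $K/(4n)\ge m^{1/2-o(1)}$. A polynomial-time $m^{1/2-\epsilon}$-approximation would therefore decide 3-SAT in deterministic time $2^{O(\log^7n)}$. ∎
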